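# An Onsager-Type Threshold for Diffusions on Implicit Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

An Implicit Manifold-valued Diffusion (IMD) is the ambient SDE whose drift and covariance are the first two local moments of a graph Laplacian built from samples. We determine how much smoothness of the sampling density this construction needs. For cutoff-kernel graphs on smooth closed manifolds, with bandwidths that do not shrink too fast, the critical Hölder exponent is $1/3$. Above it, the IMD converges on path space to the intended diffusion. At exponent $1/3$, every smooth vector field can appear as an additional drift in the limit, for a suitable density and suitable bandwidths. Below $1/3$, on flat tori, a single density defeats all bandwidths in this range. The graph Laplacian converges in the strong-resolvent sense in all three cases, so this convergence does not imply consistency of the IMD. The obstruction is a flux that is cubic in the increments of the density, like the energy flux in Onsager's conjecture.

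## 1 Introduction

A point cloud sampled from a manifold $\mathcal M\subset\mathbb R^D$ carries a random walk whose generator approximates a weighted Laplace–Beltrami operator [6]. The IMDs of [1] turn this walk into a continuous process in $\mathbb R^D$ by keeping the mean and second moment of its jumps. Theorem 1 of [1] asserts that strong-resolvent convergence of the generator gives convergence of this process on path space. That hypothesis is then verified for $C^1$ sampling densities.

Variational convergence of graph Laplacians needs far less than a derivative of the density [11]. One might therefore expect the $C^1$ assumption to be removable, particularly for the normalization that is meant to cancel the density. This leads to the following question:

> *How rough can the sampling density be before the IMD stops following the walk from which it was built?*

The answer is Hölder exponent $1/3$. Section 3 fixes the model, including the admissible bandwidths, which are assumed throughout. Section 4 shows that keeping only two moments breaks the reversibility of the walk, but only at third order in the oscillation of the density. Section 5 states the resulting threshold. Our contributions are as follows.

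- We prove path space consistency for every positive $C^s$ density with $s>1/3$, on every smooth closed manifold.
- On every such manifold, we realize any smooth vector field as a spurious drift, using a $C^{1/3}$ density and a sparse set of bandwidths. This disproves Theorem 1 of [1] as stated, with the estimator proposed there.
- For each $s<1/3$, we construct a $C^s$ density on a flat torus for which no admissible bandwidth sequence is consistent.

## 2 Related works

**Graph Laplacians.** The estimators considered here are Diffusion Maps operators [6], and their drift and diffusion coefficients are used in [17] to identify continuum limits. Spectral convergence is known for continuous densities on Euclidean domains [11] and, with rates, for Lipschitz densities on manifolds [10]. Uniform semigroup rates for $C^3$ densities appear in [5]. These results concern the walk. For the ambient SDE, the closest work is [1]. We know of no earlier consistency result for it below $C^1$.

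**Truncated jump processes.** Replacing a master equation by its second-order Fokker–Planck truncation can distort equilibria [13] and create unphysical currents [4; 14]. State-dependent diffusivity is also a known source of transport on a circle [3]. We find the regularity at which this effect survives the continuum limit of a graph, and show that it can then produce any smooth drift.

**Onsager's exponent.** For the Euler equations, a flux cubic in velocity increments gives energy conservation above Hölder exponent $1/3$ [7], and conservation can fail below it [15]. We borrow the increment viewpoint from [7] and the use of lacunary wave triads from [9]. Our other tools are two-scale correctors [2] and perturbed test functions [8].

## 3 Preliminaries: graph-based diffusions on embedded manifolds

**Notation.** Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected, boundaryless submanifold of dimension $d\ge1$. The operators $\nabla,\operatorname{div},\Delta$ are Riemannian, and $\bar\nabla$ is the ambient derivative. We write $P$ for the tangent projector and $\Pi$ for the nearest-point projection onto $\mathcal M$. Fix $\alpha\in[0,1]$, $T>0$ and $x_0\in\mathcal M$. The samples $x_1,x_2,\dots$ are i.i.d. with a strictly positive Hölder density $q$.

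**Target diffusions.** For a smooth vector field $v$, set
$$\mathcal L^v=\frac1{2\mu}\operatorname{div}(\mu\nabla\,\cdot\,)+v\cdot\nabla,\qquad \mu=q^{2-2\alpha}.$$
This uniformly elliptic operator generates a Feller diffusion [16]. Let $\mathbb P^v$ be its law on $C([0,T];\mathbb R^D)$ when started at $x_0$. The intended law is $\mathbb P^0$. For $\alpha=1$ it is Brownian motion, whatever $q$ is.

**The estimator.** As in [1, Eq. (12)], let $W_{ij}=\mathbf 1\{|x_i-x_j|\le\epsilon\}$ and $m_i=\sum_{j\le N}W_{ij}$, and define
$$\widehat{\mathcal L}_Nf(x_i)=\frac{d+2}{\epsilon^2}\sum_jp_{ij}\big(f(x_j)-f(x_i)\big),\qquad p_{ij}=\frac{W_{ij}m_j^{-\alpha}}{\sum_lW_{il}m_l^{-\alpha}}.$$
We call the bandwidths $\epsilon=\epsilon_N$ *admissible* if
$$\epsilon_N\to0,\qquad N\epsilon_N^{\max\{d+2,\,2d\}}/\log N\to\infty. \tag{1}$$
This is more restrictive than the bandwidth condition of [1]. It makes the sampling and interpolation errors in the drift vanish uniformly.

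**The IMD.** The drift and carré du champ at the nodes are
$$\widehat b(x_i)=\frac{d+2}{\epsilon^2}\sum_jp_{ij}(x_j-x_i),\qquad \widehat A(x_i)=\frac{d+2}{\epsilon^2}\sum_jp_{ij}(x_j-x_i)^{\otimes2}.$$
The pair $(\widehat b,\widehat A)$ is extended to $\mathbb R^D$ by measurable convex combinations of its node values. We require that, near $\mathcal M$, the value at $x$ uses only nodes within distance $o(\epsilon^2)$ of $\Pi(x)$, uniformly in $x$.

The $k$-nearest-neighbour averages of [1], with $k$ fixed, almost surely have this property. Indeed, $|x-x_i|^2-|x-\Pi x|^2\asymp|x_i-\Pi x|^2$ near $\mathcal M$, and every ball of radius $C(\log N/N)^{1/d}=o(\epsilon^2)$ in $\mathcal M$ eventually contains $k$ nodes.

The IMD is any weak solution of
$$dX_t=\widehat b(X_t)\,dt+\widehat A(X_t)^{1/2}dB_t,\qquad X_0=x_0,$$
and $\mathbb P_N$ is its law given the sample. A solution exists whenever the extension is continuous, as it is for weights proportional to $(\min_j|x-x_j|^2+N^{-2/d}-|x-x_i|^2)_+$.

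The graph operator itself has no regularity threshold in the Hölder scale.

**Proposition 1.** *Let $q\in C^s$ for some $s>0$, and let the bandwidths be admissible. Then $\widehat{\mathcal L}_N\to\mathcal L^0$ in the strong-resolvent sense: for each $\lambda>0$ and $g\in C(\mathcal M)$, almost surely,*
$$\frac1N\sum_{i\le N}\big|(\lambda-\widehat{\mathcal L}_N)^{-1}g(x_i)-(\lambda-\mathcal L^0)^{-1}g(x_i)\big|^2\to0.$$

This is a variant of the results in [10; 11]. Appendix B gives a short proof.

## 4 The cubic flux

### 4.1 The population operator

For $k$ smooth on the closed unit ball of $\mathbb R^D$ and zero outside it, write
$$k_\epsilon f(x)=\epsilon^{-d}\int_{\mathcal M}k\Big(\frac{y-x}\epsilon\Big)f(y)\,dy.$$
Let $\eta$ be the indicator of that ball, divided by the volume of the unit ball of $\mathbb R^d$. The kernels $\kappa=\frac{d+2}2(1-|z|^2)\eta$ and $\zeta=\frac{d+2}8(1-|z|^2)^2\eta$ satisfy
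$$\bar\nabla\kappa=-(d+2)z\eta,\qquad \bar\nabla^2\zeta=(d+2)z^{\otimes2}\eta-\kappa I. \tag{2}$$
Define
$$\rho=q(\eta_\epsilon q)^{-\alpha},\quad Z=\eta_\epsilon\rho,\quad u=\kappa_\epsilon\rho,\quad w=\zeta_\epsilon\rho,\quad H=\epsilon^2\nabla^2w.$$
Appendix A shows that the projected IMD is governed, up to negligible errors, by
$$G_\epsilon=\frac uZ\Big[\bar L+\frac1{2u}H:\nabla^2\Big],\qquad \bar L=\frac1{2u^2}\operatorname{div}(u^2\nabla\,\cdot\,). \tag{3}$$
The operator $\bar L$ is reversible and converges to $\mathcal L^0$, and $u/Z\to1$. Any failure must therefore come from $H$. This term has size $\epsilon^s$, but it acts on second derivatives of size $\epsilon^{s-1}$. Treating it as a small perturbation would require $s>1/2$.

### 4.2 Spurious circulation

A symmetry lowers this exponent. A diffusion on a circle is reversible exactly when the ratio of drift to diffusivity has mean zero. We compute that mean for a density $e^F$ that depends on one periodic coordinate.

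Let $\langle\cdot\rangle$ denote the average over $\xi$ in the unit ball of $\mathbb R^d$. For a continuous $2\pi$-periodic $F$ and $t>0$, set
$$\mathcal C_t(F)=\frac1{2\pi}\int_0^{2\pi}\frac{\langle\xi_1\mathsf r(\theta+t\xi_1)\rangle}{\langle\xi_1^2\,\mathsf r(\theta+t\xi_1)\rangle}\,d\theta,\qquad \mathsf r=\frac{e^F}{\langle e^{F(\cdot+t\xi_1)}\rangle^\alpha}.$$

**Lemma 1.** *If $\delta=\sup_{|\theta-\theta'|\le2t}|F(\theta)-F(\theta')|\le1$, then*
$$\mathcal C_t(F)=\mathcal T_t(F)+O(\delta^4)$$
*uniformly in $t$, where $\mathcal T_t$ is a translation-invariant cubic form, continuous in the uniform norm. For integers $\lambda\ge1$,*
$$\mathcal T_t(p\cos\lambda\theta+p'\sin2\lambda\theta)=p^2p'\,\Phi(\lambda t).$$
*The function $\Phi$ is real-analytic and not identically zero. It is $O(t^3)$ at zero, and $\Phi,\Phi'=O(t^{-3})$ at infinity.*

The proof is in Appendix C. The drift carries a factor $\epsilon^{-1}$, so increments of size $\epsilon^s$ suggest a spurious drift of size $\epsilon^{3s-1}$. The next section makes this count rigorous.

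## 5 Hölder regularity: a sharp condition

### 5.1 Consistency above one third

**Theorem 1.** *Let $q\in C^s(\mathcal M)$ with $s>1/3$. For every admissible bandwidth sequence, $\mathbb P_N\Rightarrow\mathbb P^0$ almost surely.*

The proof, in Appendix D, uses a local form of the quadratic cancellation in Lemma 1 that holds on curved manifolds.

### 5.2 Arbitrary drift at one third

**Theorem 2.** *Let $v$ be a smooth vector field on $\mathcal M$, and let $E\subset(0,1)$ accumulate at zero. There are a positive density $q\in C^{1/3}(\mathcal M)$ and a sequence $e_k\downarrow0$ in $E$ with the following property. Along any sequence of sample sizes whose bandwidths are admissible and lie in $\{e_k\}$,*
$$\mathbb P_N\Rightarrow\mathbb P^v\quad\text{almost surely}.$$

The proof is in Appendix E. Letting $\epsilon_N$ run slowly through the $e_k$ gives an admissible sequence. Taking $E$ to be the values of a given admissible sequence shows that each such sequence fails for some $C^{1/3}$ density.

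For $\alpha=1$, the graph Laplacians converge to $\frac12\Delta$ by Proposition 1, while the IMD converges to the diffusion generated by $\frac12\Delta+v\cdot\nabla$. Choosing $v=\frac12\nabla\log p$ turns the intended uniform sampler into the Langevin diffusion of any prescribed smooth positive density $p$. Choosing a non-gradient $v$ makes the limit irreversible.

In particular, strong-resolvent convergence does not imply path space convergence. The argument in [1, Proposition 3] compares the graph operator and the IMD generator on a fixed smooth function. Resolvents involve functions that vary with $N$, and on these the Taylor remainder need not be small.

### 5.3 Failure of every bandwidth below one third

The density in Theorem 2 resonates with particular bandwidths. Below the threshold, changing the bandwidth need not help.

**Theorem 3.** *Let $\mathcal M=(S^1)^d\subset\mathbb R^{2d}$ and $0<s<1/3$. There is a positive density $q\in C^s(\mathcal M)$ such that the following holds almost surely for every admissible bandwidth sequence. The probability that the first angular coordinate of the IMD falls $2\pi$ below its initial value during $[0,T]$ tends to zero. Consequently, no subsequence of $\mathbb P_N$ converges to $\mathbb P^0$.*

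The proof is in Appendix F.

| Density | Graph Laplacian | IMD |
|---|---|---|
| $C^s$, $s>1/3$ | converges | converges to the intended law |
| $C^{1/3}$ | converges | can gain any smooth drift along suitable bandwidths |
| $C^s$, $s<1/3$ | converges | can fail for all bandwidths on flat tori |

Table 1: The three regimes, for admissible bandwidths.

## 6 Conclusion and Outlook

For admissible bandwidths, the $C^1$ assumption on the density can be weakened to $C^s$ exactly when $s>1/3$. The restriction comes from replacing the walk by its first two moments, since the graph operator converges on both sides of the threshold.

Our results concern the cutoff kernel and the continuous-time SDE. They do not cover bandwidths below (1). We also leave open whether a single $C^{1/3}$ density can defeat every admissible bandwidth sequence.

## References

[1] Anonymous. Diffusion processes on implicit manifolds. Submission to ICLR 2027.

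[2] A. Bensoussan, J.-L. Lions, and G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

[3] M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B*, 68, 1987.

[4] A. Ceccato and D. Frezzato. Remarks on the chemical Fokker–Planck and Langevin equations: nonphysical currents at equilibrium. *J. Chem. Phys.*, 148, 2018.

[5] X. Cheng and N. Wu. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383, 2026.

[6] R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 21, 2006.

[7] P. Constantin, W. E, and E. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.*, 165, 1994.

[8] S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[9] G. Eyink. Energy dissipation without viscosity in ideal hydrodynamics I. *Physica D*, 78, 1994.

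[10] N. García Trillos, M. Gerlach, M. Hein, and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.*, 20, 2020.

[11] N. García Trillos and D. Slepčev. A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.*, 45, 2018.

[12] D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[13] P. Hänggi, H. Grabert, P. Talkner, and H. Thomas. Bistable systems: master equation versus Fokker–Planck modeling. *Phys. Rev. A*, 29, 1984.

[14] J. Horowitz. Diffusion approximations to the chemical master equation only have a consistent stochastic thermodynamics at chemical equilibrium. *J. Chem. Phys.*, 143, 2015.

[15] P. Isett. A proof of Onsager's conjecture. *Ann. of Math.*, 188, 2018.

[16] D. Stroock. Diffusion semigroups corresponding to uniformly elliptic divergence form operators. *Séminaire de Probabilités XXII*, 1988.

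[17] D. Ting, L. Huang, and M. Jordan. An analysis of the convergence of graph Laplacians. *ICML*, 2010.

## A From the IMD to the population operator

Throughout, $q\in C^s$ with $0<s<1$. Estimates are uniform on $\mathcal M$, and their constants do not depend on $\epsilon$ or $N$.

### A.1 Kernel estimates

There is a smooth family of local parametrizations $\Xi_x(\xi)=x+\xi+O(|\xi|^2)$, $\xi\in T_x\mathcal M$, with $|\Xi_x(\xi)-x|=|\xi|$. To obtain it, use Taylor's formula to write $|\exp_x\xi'-x|^2=\xi'\cdot M_x(\xi')\xi'$, with $M_x$ smooth and symmetric and $M_x(0)=I$. Then put $\xi=M_x(\xi')^{1/2}\xi'$. Thus
$$k_\epsilon f(x)=\int_{|\xi|\le1}k\Big(\frac{\Xi_x(\epsilon\xi)-x}\epsilon\Big)f(\Xi_x(\epsilon\xi))\operatorname{Jac}\Xi_x(\epsilon\xi)\,d\xi. \tag{4}$$

It follows that $k_\epsilon$ is uniformly bounded on $C^s$, and that $k_\epsilon f=f\int_{T_x\mathcal M}k+O(\epsilon^s)$ for $f\in C^s$. For smooth $f$, the function $k_\epsilon f$ is smooth in $(x,\epsilon)$ up to $\epsilon=0$. Comparing balls with nearby centres also gives $\operatorname{Lip}(k_\epsilon f)\lesssim\|f\|_\infty/\epsilon$.

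The kernels $\eta$ and $\kappa$ integrate to one over $T_x\mathcal M$, while $z\eta$, $z\kappa$ and $P\bar\nabla^2\zeta P$ integrate to zero. Hence $\rho,Z,u$ are bounded in $C^s$, and
$$\rho,Z,u=q^{1-\alpha}+O(\epsilon^s),\qquad \bar\nabla u,\bar\nabla w=O(\epsilon^{s-1}),\qquad H=O(\epsilon^s). \tag{5}$$
For the last bound, note that $z=(y-x)/\epsilon$ has normal component $O(\epsilon)$. The normal components of $\bar\nabla u$ and $\bar\nabla w$ are therefore $O(1)$, and $H=\epsilon^2P\bar\nabla^2wP+O(\epsilon^2)$.

By (2), the population drift and covariance are
$$b_\epsilon:=\frac{(d+2)(z\eta)_\epsilon\rho}{\epsilon Z}=\frac{\bar\nabla u}Z,\qquad A_\epsilon:=\frac{(d+2)(z^{\otimes2}\eta)_\epsilon\rho}Z=\frac{uI+\epsilon^2\bar\nabla^2w}Z.$$
They have Lipschitz constants $O(\epsilon^{-2})$ and $O(\epsilon^{-1})$ respectively. Moreover,
$$Pb_\epsilon=\frac{\nabla u}Z,\qquad PA_\epsilon P=\frac{uP+H}Z+O(\epsilon^2),\qquad A_\epsilon(I-P)=O(\epsilon). \tag{6}$$

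Finally, put $z_{ij}=(x_j-x_i)/\epsilon$. For deterministic uniformly bounded $f$, possibly depending on $\epsilon$, Bernstein's inequality and Borel–Cantelli give almost surely
$$\max_{i\le N}\Big|\frac1{N\epsilon^d}\sum_jk(z_{ij})f(x_j)-k_\epsilon(fq)(x_i)\Big|=O\Big(\sqrt{\tfrac{\log N}{N\epsilon^d}}\Big)=o(\epsilon). \tag{7}$$

### A.2 The projected process

**Lemma 2.** *Let $s\ge1/4$, let the bandwidths be admissible, and put $\tau=\inf\{t:\operatorname{dist}(X_t,\mathcal M)\ge\epsilon^{5/6}\}$ and $Y_t=\Pi(X_{t\wedge\tau})$. Almost surely in the sample, $\mathbb P_N(\tau\le T)\to0$. Moreover, for every $f\in C^2$,*
$$f(Y_t)-\int_0^{t\wedge\tau}\big(G_\epsilon f(Y_r)+\mathrm{err}_r\big)\,dr$$
*is a local martingale, where*
$$|\mathrm{err}_r|\le o(1)|\nabla f(Y_r)|+C\epsilon^{5/6}|\nabla^2f(Y_r)|.$$
*The constants do not depend on $f$. The statement also holds for $f$ defined on a covering space, with $Y$ lifted.*

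*Proof.* Write $x=y+n$ with $y=\Pi x$, and let $\mathrm{II}$ be the second fundamental form at $y$. For $\psi=\frac12\operatorname{dist}(\cdot,\mathcal M)^2$ we have $\bar\nabla\psi(x)=n$ and
$$\bar\nabla^2\psi(x)(\beta,\beta)=|\beta^\perp|^2-n\cdot\mathrm{II}(P\beta,P\beta)+O(|n|^2|\beta|^2).$$
Every edge $\beta=x_j-x_i$ that contributes to the coefficients at $x$ starts within $\epsilon^2$ of $y$. Hence $\beta^\perp=\frac12\mathrm{II}(P\beta,P\beta)+O(\epsilon^3)$, and
$$n\cdot\beta+\tfrac12\bar\nabla^2\psi(x)(\beta,\beta)=O(|n|\epsilon^3+\epsilon^4+|n|^2\epsilon^2).$$
The IMD generator applied to $\psi$ is $(d+2)\epsilon^{-2}$ times an average of these terms, so it is at most $C(\epsilon^2+\psi)$. Gronwall's inequality gives $\mathbb E\psi(X_{T\wedge\tau})\lesssim\epsilon^2$. Therefore $\mathbb P_N(\tau\le T)\lesssim\epsilon^{1/3}$.

Apply (7) first to the degrees and then to the weighted moments. With the Lipschitz bounds above and the locality of the extension, this gives
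$$\widehat b(x)=b_\epsilon(y)+o(1),\qquad \widehat A(x)=A_\epsilon(y)+o(\epsilon).$$

Now apply Itô's formula to $f\circ\Pi$. At $y$, its gradient is $\nabla f$ and its tangential Hessian is $\nabla^2f$. The other Hessian blocks are $O(|\nabla f|)$. Moving from $y$ to $x$ changes the gradient by $O(|n||\nabla f|)$ and the Hessian by $O(|n|(|\nabla f|+|\nabla^2f|))$. The claim follows from (6), since $|n||\widehat b|\lesssim\epsilon^{5/6+s-1}\to0$. ∎

### A.3 A convergence criterion

**Lemma 3.** *In the setting of Lemma 2, suppose that for each $g$ in a dense subset of $C(\mathcal M)$, with $f=(1-\mathcal L^v)^{-1}g$, there are $f_\epsilon\in C^2$ such that*
$$f_\epsilon\to f,\quad G_\epsilon f_\epsilon\to f-g\quad\text{uniformly},\qquad \|\nabla f_\epsilon\|_\infty=O(1),\quad\|\nabla^2f_\epsilon\|_\infty=O(\epsilon^{-3/4}).$$
*Then $\mathbb P_N\Rightarrow\mathbb P^v$ almost surely.*

*Proof.* By Lemma 2, $f_\epsilon(Y_t)-\int_0^{t\wedge\tau}(\mathcal L^vf(Y_r)+o(1))\,dr$ is a martingale. The functions $f$ form a core for $\mathcal L^v$ and are dense in $C(\mathcal M)$.

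We use the following criterion [8, Theorems 3.9.1 and 3.9.4]. Processes on a compact space are tight if each function in a dense set, evaluated along them, is uniformly approximated by semimartingales with uniformly bounded drift. It gives tightness of $Y$.

Since $\mathbb P_N(\tau\le T)\to0$, every limit solves the martingale problem on this core. For a Feller generator that problem has a unique solution [8, Theorem 4.4.1]. Finally, $|X-Y|\le\epsilon^{5/6}$ before time $\tau$. ∎

We also use two Schauder estimates [12, Theorems 8.32 and 6.2]. Let $a\in C^s$ be positive and $0<\gamma\le s$. If
$$f-\frac1{2a}\operatorname{div}(a\nabla f)-v\cdot\nabla f=h+\frac1{2a}\operatorname{div}J,$$
with $v=0$ or $J=0$, then
$$\|f\|_{C^{1,\gamma}}\lesssim\|h\|_\infty+\|J\|_{C^\gamma}. \tag{8}$$
The constant depends on $a$ only through $\|a\|_{C^s}$ and $\min a$. The second estimate is
$$\|f\|_{C^{2,\gamma}}\lesssim\|\Delta f\|_{C^\gamma}+\|f\|_\infty. \tag{9}$$

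## B Proof of Proposition 1

We use convex duality. Put $\hat q_i=(N\epsilon^d)^{-1}\sum_j\eta(z_{ij})$, so that $\hat q_i=q(x_i)+o(1)$ by (7). Define
$$c_{ij}=\frac{(d+2)\eta(z_{ij})}{N^2\epsilon^{d+2}\,\hat q_i^\alpha\hat q_j^\alpha},\qquad \mu_i=\frac{\epsilon^2}{d+2}\sum_jc_{ij}=\frac{\mu(x_i)}{Nq(x_i)}(1+o(1)).$$
The resolvents $f_N=(\lambda-\widehat{\mathcal L}_N)^{-1}g$ and $f=(\lambda-\mathcal L^0)^{-1}g$ minimize, respectively,
$$I_N(\varphi)=\frac14\sum_{i,j}c_{ij}(\varphi_j-\varphi_i)^2+\sum_i\mu_i\Big(\frac\lambda2\varphi_i^2-g_i\varphi_i\Big),\qquad I(\varphi)=\int\mu\Big(\frac{|\nabla\varphi|^2}4+\frac\lambda2\varphi^2-g\varphi\Big).$$
Since $f\in C^1$ by Schauder theory, (7) and the law of large numbers give $I_N(f)\to I(f)$.

For a smooth tangent field $U$, define the antisymmetric array
$$U_{ij}=\frac{(d+2)\eta(z_{ij})}{N^2\epsilon^{d+2}q(x_i)q(x_j)}\,\frac{U(x_i)+U(x_j)}2\cdot(x_j-x_i).$$
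The factor $1/q(x_j)$ cancels the sampling density. By (4), (7) and $\nabla(\kappa_\epsilon1)=O(\epsilon)$,
$$Nq(x_i)\sum_jU_{ij}=\tfrac12\operatorname{div}U(x_i)+o(1)$$
uniformly in $i$. On each edge, use $c_{ij}t^2\ge2U_{ij}t-U_{ij}^2/c_{ij}$ with $t=\varphi_j-\varphi_i$. Minimizing over each $\varphi_i$ then gives
$$\min I_N\ge-\sum_{i,j}\frac{U_{ij}^2}{4c_{ij}}-\sum_i\frac{(\mu_ig_i+\sum_jU_{ij})^2}{2\lambda\mu_i}\longrightarrow-\int\frac{|U|^2}{4\mu}-\int\frac{(\mu g+\frac12\operatorname{div}U)^2}{2\lambda\mu},$$
where the first sum runs over edges.

At $U=\mu\nabla f$ the right side equals $I(f)$. Smooth fields approximate $\mu\nabla f$ and its divergence in $L^2$, so $\liminf\min I_N\ge I(f)$. By strong convexity,
$$\frac\lambda2\sum_i\mu_i|f(x_i)-f_N(x_i)|^2\le I_N(f)-\min I_N\to0.$$
Since $\mu_i\asymp1/N$, the proposition follows. ∎

## C Proof of Lemma 1

The integrand of $\mathcal C_t(F)$ is a fixed smooth functional of $y\mapsto F(\theta+ty)-F(\theta)$, $|y|\le2$, and it vanishes at zero. Taylor's formula writes $\mathcal C_t$ as a sum of continuous translation-invariant forms of degrees one, two and three, plus $O(\delta^4)$.

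The reflection $F(\theta)\mapsto F(-\theta)$ changes the sign of $\mathcal C_t$, and hence of each form. On trigonometric polynomials, a translation-invariant linear form depends only on $\hat F(0)$, and a quadratic one only on the products $\hat F(k)\hat F(-k)$. Reflection preserves these quantities. The first two forms therefore vanish, and we call the third $\mathcal T_t$.

To evaluate it, rescale to $\lambda=1$ and put
$$\hat\eta(t)=\langle\cos t\xi_1\rangle,\qquad \sigma(t)=(d+2)\langle\xi_1\sin t\xi_1\rangle.$$
For small $F$, write $\mathsf r=1+\varphi$. The integrand equals $\mathsf O\varphi/(1+\mathsf E\varphi)$, where $\mathsf O$ and $\mathsf E$ have Fourier multipliers $i\sigma(kt)$ and $\sigma'(kt)$. The means of $\mathsf O\varphi$ and $\mathsf O\varphi\,\mathsf E\varphi$ vanish. Thus $\mathcal T_t(F)$ is the mean of $\mathsf O\varphi\,(\mathsf E\varphi)^2$, with $\varphi$ replaced by its linear part in $F$. That part has multiplier $1-\alpha\hat\eta(kt)$.

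Both $\cos2\theta\cos^2\theta$ and $\sin\theta\cos\theta\sin2\theta$ have mean $1/4$, and the other products that occur have mean zero. Hence
$$\Phi(t)=\tfrac14\big(1-\alpha\hat\eta(t)\big)^2\big(1-\alpha\hat\eta(2t)\big)\,\sigma'(t)\big[\sigma(2t)\sigma'(t)-2\sigma(t)\sigma'(2t)\big].$$
Since $\sigma(t)=t-\frac{t^3}{2(d+4)}+O(t^5)$, the bracket equals $\frac{6t^3}{d+4}+O(t^5)$. Also $1-\alpha\hat\eta(t)>0$ for $t>0$. So $\Phi$ is analytic, nonzero and $O(t^3)$ at zero.

The density of $\xi_1$ has bounded variation and compact support. Thus $\sigma,\sigma',\sigma''=O(1/t)$, which gives the decay at infinity. ∎

## D Proof of Theorem 1

We may assume $1/3<s\le1/2$. Write $F\preceq\epsilon^a$ if, for every $\nu>0$, there is $\gamma\in(0,s]$ with $\|F\|_{C^\gamma}=O(\epsilon^{a-\nu})$. Exponents add under multiplication. By interpolation, $F\preceq\epsilon^a$ whenever $F=O(\epsilon^a)$ and $\operatorname{Lip}F$ is bounded by a power of $1/\epsilon$. Appendix A.1 therefore gives
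$$u^{\pm1}\preceq1,\qquad \nabla u,\nabla w\preceq\epsilon^{s-1},\qquad H\preceq\epsilon^s.$$
Put $\ell=\operatorname{tr}H=\epsilon^2\Delta w$. The product $\ell\nabla u$ has size $\epsilon^{2s-1}$, which may diverge. We first show that it is essentially a divergence.

### D.1 The quadratic cancellation

**Lemma 4.** *Each ambient component of $\ell\nabla u$ can be written as $\operatorname{div}R^i+r^i$, where $R^i$ is a tangent field, $R^i\preceq\epsilon^{2s}$ and $r^i\preceq\epsilon^s$.*

*Proof.* Let $k^1=(d+2)|z|^2\eta-d\kappa$, which is even, and $k^2=(d+2)z\eta$, which is odd. By Appendix A.1,
$$\ell=k^1_\epsilon\rho+O(\epsilon^2),\qquad \epsilon\nabla u=k^2_\epsilon\rho+O(\epsilon),\qquad k^1_\epsilon1,\ k^2_\epsilon1=O(\epsilon).$$
Set $K(x;a,b)=\epsilon^{-2d}k^1(\frac{a-x}\epsilon)k^2(\frac{b-x}\epsilon)$. Then
$$\ell\nabla u(x)=\frac1\epsilon\iint K(x;a,b)\,(\rho(a)-\rho(x))(\rho(b)-\rho(x))\,da\,db+O(\epsilon^s).$$
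The product of increments equals
$$\tfrac12\big[(\rho(a)-\rho(x))^2+(\rho(b)-\rho(x))^2-(\rho(a)-\rho(b))^2\big].$$
The first two terms contribute $O(\epsilon^{2s})$, because $k^1_\epsilon1$ and $k^2_\epsilon1$ are $O(\epsilon)$. Thus $\ell\nabla u=Q+O(\epsilon^s)$, where
$$Q(x)=-\frac1{2\epsilon}\iint(\rho(a)-\rho(b))^2K^{\rm sym}(x;a,b)\,da\,db$$
and $K^{\rm sym}$ is the symmetrization of $K$ in $(a,b)$. We have $Q=O(\epsilon^{2s-1})$, and $\operatorname{Lip}Q$ is bounded by a power of $1/\epsilon$.

On a flat plane, the reflection $x\mapsto a+b-x$ sends $K(x;a,b)$ to $-K(x;b,a)$. There, $\int K^{\rm sym}dx=0$. On $\mathcal M$, projection onto $a+T_a\mathcal M$ moves the relevant points by $O(\epsilon^2)$ and has Jacobian $1+O(\epsilon^2)$. It changes $k^1$ and $k^2$ by $O(\epsilon)$, except on shells of volume $O(\epsilon^{d+1})$. Hence
$$\int_{\mathcal M}K^{\rm sym}(x;a,b)\,dx=O(\epsilon^{1-d}).$$

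Since $|K^{\rm sym}|\lesssim\epsilon^{-2d}$, the Poincaré inequality on $B(a,\epsilon)\cap\mathcal M$ gives
$$\Big|\int K^{\rm sym}(x;a,b)\varphi(x)\,dx\Big|\lesssim\epsilon^{1-2d}\int_{B(a,\epsilon)\cap\mathcal M}(|\nabla\varphi|+|\varphi|).$$
Integrating over $|a-b|\le2\epsilon$ yields
$$\Big|\int Q\varphi\Big|\lesssim\epsilon^{2s}\|\varphi\|_{W^{1,1}}. \tag{10}$$

In particular, the mean $\bar Q$ is $O(\epsilon^{2s})$. Put $R^i=\nabla\Delta^{-1}(Q^i-\bar Q^i)$. For $1<p<\infty$, the operator $\nabla\Delta^{-1}$ is bounded from mean-zero elements of $W^{-1,p}$ to $L^p$, and from those of $L^p$ to $W^{1,p}$. Thus (10) and the uniform bound on $Q$ give
$$\|R^i\|_{L^p}\lesssim\epsilon^{2s},\qquad \|R^i\|_{W^{1,p}}\lesssim\epsilon^{2s-1}.$$
The Gagliardo–Nirenberg inequality gives $\|R^i\|_{C^\gamma}\lesssim\epsilon^{2s-\gamma-d/p}$ when $\gamma+d/p<1$. Taking $\gamma$ small and $p$ large shows that $R^i\preceq\epsilon^{2s}$. The remainder $r=\ell\nabla u-Q+\bar Q$ is $O(\epsilon^s)$ and has a polynomial Lipschitz bound. ∎

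### D.2 The corrected test functions

Fix a smooth $g$, and let $f=(1-\mathcal L^0)^{-1}g$ and $f_0=(1-\bar L)^{-1}g$. By (8), $f_0$ is bounded in $C^{1,s}$. Since $u^2\to\mu$ uniformly, compactness and uniqueness of weak solutions give $f_0\to f$ in $C^1$. The equation for $f_0$ reads
$$u\Delta f_0=-2\nabla u\cdot\nabla f_0+2u(f_0-g), \tag{11}$$
so (9) gives $\nabla^2f_0\preceq\epsilon^{s-1}$.

Bochner's identity, valid in distributions for $C^2$ functions, gives
$$H:\nabla^2f_0=\ell\Delta f_0+\operatorname{div}J_1-\epsilon^2\operatorname{Ric}(\nabla w,\nabla f_0),$$
where
$$J_1=\epsilon^2\big(\nabla^2f_0\,\nabla w-\Delta f_0\,\nabla w\big)\preceq\epsilon^{2s}.$$
Multiply by $u$, substitute (11), and apply Lemma 4. Writing $(\nabla f_0)^i$ for ambient components, we obtain
$$uH:\nabla^2f_0=\operatorname{div}J+h,\qquad J=uJ_1-2\sum_i(\nabla f_0)^iR^i\preceq\epsilon^{2s},$$
where
$$h=-\nabla u\cdot J_1+2\sum_iR^i\cdot\nabla(\nabla f_0)^i-2r\cdot\nabla f_0+2u\ell(f_0-g)-\epsilon^2u\operatorname{Ric}(\nabla w,\nabla f_0).$$
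The first two terms of $h$ are $\preceq\epsilon^{3s-1}$, and the others are $\preceq\epsilon^s$. Since $s\le1/2$, we have $h\preceq\epsilon^{3s-1}$. It follows that $\operatorname{div}J=uH:\nabla^2f_0-h\preceq\epsilon^{2s-1}$.

Let $f_1$ solve $(1-\bar L)f_1=\frac1{2u^2}\operatorname{div}J$. By (8), $f_1,\nabla f_1\preceq\epsilon^{2s}$. The equation then gives $\Delta f_1\preceq\epsilon^{2s-1}$, and (9) gives $\nabla^2f_1\preceq\epsilon^{2s-1}$. By (3),
$$G_\epsilon(f_0+f_1)=\frac uZ\Big[f_0-g+f_1+\frac h{2u^2}+\frac{H:\nabla^2f_1}{2u}\Big].$$
The last three terms in the bracket are $\preceq\epsilon^{3s-1}$, so they vanish uniformly. The gradient of $f_0+f_1$ is bounded, and its Hessian is $\preceq\epsilon^{s-1}$, hence $O(\epsilon^{-3/4})$. Lemma 3 completes the proof. ∎

## E Proof of Theorem 2

We first produce the drift at a single scale and then superpose scales.

### E.1 The waves

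Near any point, the distance functions from $d$ suitably placed nearby points have unit gradients that form a frame. A partition of unity therefore gives
$$v=\sum_{i=1}^nv_i\nabla r_i,$$
with smooth functions $v_i,r_i$ on $\mathcal M$ and smooth cutoffs $\psi_i$ such that $\psi_i=1$ on $\operatorname{supp}v_i$ and $|\nabla r_i|=1$ on $\operatorname{supp}\psi_i$.

The zeros of $\Phi$ are isolated, so we can choose $t_i>0$ with $t_{i+1}\ge6t_i$ and $\Phi(t_i)\ne0$. Put $\Theta=(t_ir_i)_{i\le n}$ and
$$\phi(x,\theta)=\sum_i\Big[\psi_i(x)\cos\theta_i+\frac{v_i(x)}{\Phi(t_i)}\sin2\theta_i\Big].$$

**Lemma 5.** *Let $q_0>0$ and $f$ be smooth, and let $\mathcal L^v_0$ be the target operator for $q_0$. Form $G_\epsilon$ from the density proportional to $q_0\exp(\epsilon^{1/3}\phi(x,\Theta(x)/\epsilon))$. There are smooth $f_\epsilon$ with*
$$\|f_\epsilon-f\|_{C^1}+\|G_\epsilon f_\epsilon-\mathcal L_0^vf\|_\infty=O(\epsilon^{1/3}),\qquad \|\nabla^2f_\epsilon\|_\infty=O(\epsilon^{-2/3}).$$

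*Proof.* **Expansion of the coefficients.** Treat $\delta=\epsilon^{1/3}$ and $\theta=\Theta(x)/\epsilon$ as independent variables. The quotient $(\Theta(\Xi_x(\epsilon\xi))-\Theta(x))/\epsilon$ is smooth up to $\epsilon=0$. There it equals $\omega\xi=(\omega_i\cdot\xi)_i$, with $\omega_i=t_i\nabla r_i(x)$.

Using (4) twice shows that $\epsilon Pb_\epsilon$ and $PA_\epsilon P$ are smooth in $(x,\theta,\delta,\epsilon)$. Their values at $\epsilon=0$ are
$$\mathsf b=(d+2)\frac{\langle\xi\,\mathsf r(\theta+\omega\xi)\rangle}{\langle\mathsf r(\theta+\omega\xi)\rangle},\qquad \mathsf a=(d+2)\frac{\langle\xi^{\otimes2}\mathsf r(\theta+\omega\xi)\rangle}{\langle\mathsf r(\theta+\omega\xi)\rangle},$$
where $\mathsf r(\theta)=e^{\delta\phi(x,\theta)}\langle e^{\delta\phi(x,\theta+\omega\xi)}\rangle^{-\alpha}$ and the averages are over the unit ball of $T_x\mathcal M$. At $\delta=0$ we have $Pb_\epsilon=(1-\alpha)\nabla\log q_0+O(\epsilon)$. Therefore
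$$G_\epsilon=\big(\epsilon^{-1}\mathsf b+(1-\alpha)\nabla\log q_0+O(\delta)\big)\cdot\nabla+\tfrac12\big(\mathsf a+O(\epsilon)\big):\nabla^2. \tag{12}$$

**The cell problem.** Expand $\mathsf b=\sum_{j\ge1}\delta^j\mathsf b_j$ and $\mathsf a=I+\sum_{j\ge1}\delta^j\mathsf a_j$, and set $\partial=\sum_i\omega_i\partial_{\theta_i}$. We seek tangent fields $\chi=\sum_{j=1}^3\delta^j\chi_j(x,\theta)$ and $c=\sum_{j=1}^3\delta^jc_j(x)$ with
$$\mathsf b+(\mathsf b\cdot\partial)\chi+\tfrac12(\mathsf a:\partial^2)\chi=c+O(\delta^4). \tag{13}$$
At order $j$, this reads $\frac12(\partial\cdot\partial)\chi_j=c_j-S_j$, where
$$S_j=\mathsf b_j+\sum_{1\le l<j}\big(\mathsf b_{j-l}\cdot\partial+\tfrac12\mathsf a_{j-l}:\partial^2\big)\chi_l.$$
We take $c_j$ to be the $\theta$-mean of $S_j$, and $\chi_j$ to have mean zero.

Inductively, $S_j$ is a sum of products of $j$ Fourier modes of $\phi$, with coefficients smooth in $x$. Its frequencies $k$ satisfy $\sum_i|k_i|\le6$. The coefficient of $e^{ik\cdot\theta}$ is supported where $|\omega_i|=t_i$ for every $i$ with $k_i\ne0$. If $i$ is the largest such index, then on this support
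$$\Big|\sum_lk_l\omega_l\Big|\ge t_i-5t_{i-1}>0,$$
with the convention $t_0=0$. Division by the symbol of $\partial\cdot\partial$ therefore gives a smooth $\chi_j$.

**The effective drift.** A product of at most three modes can have total frequency zero only if they all carry the same index $i$. Otherwise some index occurs exactly once and cannot cancel. Thus $c$ is the sum of the constants obtained from each wave alone.

For wave $i$ alone, symmetry makes $\mathsf b$, $\chi$ and $c$ parallel to the unit vector $\nabla r_i$. Let $\beta$, $\chi^*$ and $c^*$ be their components, and let $a=\mathsf a(\nabla r_i,\nabla r_i)$. With $y=1+t_i\partial_{\theta_i}\chi^*$, equation (13) becomes
$$\beta y+\tfrac12t_i\,a\,\partial_{\theta_i}y=c^*+O(\delta^4).$$
Divide by $ay=1+O(\delta)$ and average over $\theta_i$. The derivative of $\log y$ has mean zero, and the mean of $\beta/a$ is the quantity $\mathcal C_{t_i}$ of Lemma 1. Hence
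$$c^*(1+O(\delta))=\delta^3\psi_i^2v_i+O(\delta^4)=\delta^3v_i+O(\delta^4).$$
It follows that $c=\delta^3v=\epsilon v$.

**The test function.** Put $f_\epsilon=f+\epsilon\,\chi(x,\Theta/\epsilon)\cdot\nabla f$. Then
$$\nabla f_\epsilon=\nabla f+\partial(\chi\cdot\nabla f)+O(\epsilon\delta),\qquad \nabla^2f_\epsilon=\nabla^2f+\epsilon^{-1}\partial^2(\chi\cdot\nabla f)+O(\delta).$$
Substitute these into (12) and use (13). Since $\delta^4/\epsilon=\delta$, we get $G_\epsilon f_\epsilon=\mathcal L^v_0f+O(\delta)$. The norm bounds follow from $\chi=O(\delta)$. ∎

### E.2 Superposition of scales

Fix a sequence $(g_j)$ of smooth functions that is dense in $C(\mathcal M)$, and put $F_0=0$. Given a smooth $F_{k-1}$, let $\mathcal L^v_{k-1}$ be the target operator for $e^{F_{k-1}}$. The functions $f_{j,k}=(1-\mathcal L^v_{k-1})^{-1}g_j$ are smooth. Set
$$F_k=F_{k-1}+e_k^{1/3}\phi(x,\Theta/e_k).$$

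We choose $e_k\in E$ with $e_1\le1/2$ and $e_k\le e_{k-1}^9$. By Lemma 5, we can take it so small that, for all $j\le k$, there are smooth $\tilde f_{j,k}$ satisfying
$$\|\tilde f_{j,k}-f_{j,k}\|_{C^1}+\|G^{(k)}\tilde f_{j,k}-(f_{j,k}-g_j)\|_\infty\le\frac1k,\qquad \|\nabla^2\tilde f_{j,k}\|_\infty\le e_k^{-3/4}.$$
Here $G^{(k)}$ is the operator (3) for the density $e^{F_k}$ and bandwidth $e_k$.

Let $F=\lim F_k$ and $q\propto e^F$. The functions $F_k$ and $F$ are uniformly bounded in $C^{1/3}$, because
$$\sum_k\min\{e_k^{1/3},\,e_k^{-2/3}h\}\lesssim h^{1/3}\qquad(h>0).$$
By (8), compactness and uniqueness, $f_{j,k}\to(1-\mathcal L^v)^{-1}g_j$ in $C^1$ as $k\to\infty$.

Finally, $\|F-F_k\|_\infty\lesssim e_k^3$. At bandwidth $e_k$, replacing $F_k$ by $F$ changes the first-order coefficient of (3) by $O(e_k^2)$ and the second-order coefficient by $O(e_k^3)$. The functions $\tilde f_{j,k}$ therefore satisfy the hypotheses of Lemma 3 for $q$ along $(e_k)$. ∎

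## F Proof of Theorem 3

### F.1 A density with circulation at every scale

The function
$$M(s)=\int_0^\infty t^{-3s-1}\Phi(t)\,dt$$
is holomorphic for $0<\operatorname{Re}s<1$. It is not identically zero, since on a vertical line it is the Fourier transform of a nonzero integrable function. After increasing $s$, we may assume that $1/4<s<1/3$ and $M(s)\ne0$.

Put $\Psi(y)=e^{-3sy}\Phi(e^y)$. By Lemma 1, $\Psi$ and $\Psi'$ are integrable, and $\int\Psi=M(s)$. Fix $h>0$ with
$$|M(s)|/h>\|\Psi'\|_{L^1}+2.$$

For $k\ge k_0$, choose integers $\lambda_k\in[e^{hk},e^{h(k+1)})$ so that the only zero-sum triples from the family $(\pm\lambda_k,\pm2\lambda_k)_k$ are $\pm(\lambda_k,\lambda_k,-2\lambda_k)$, up to order. This can be done greedily for large $k_0$. At step $k$, relations with earlier frequencies exclude $O(k^2)$ integers, while the interval contains exponentially many.

Define
$$F(\theta)=\operatorname{sgn}M(s)\sum_{k\ge k_0}\lambda_k^{-s}\big(\cos\lambda_k\theta+\sin2\lambda_k\theta\big).$$
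The frequencies grow geometrically, so $F\in C^s$. Let $q\propto e^{F(\theta)}$, where $\theta$ is the first angle on the torus.

By translation invariance, only zero-sum triples contribute to $\mathcal T_\epsilon(F)$. Hence
$$\mathcal T_\epsilon(F)=\operatorname{sgn}M(s)\,\epsilon^{3s}\sum_{k\ge k_0}\Psi(\log\epsilon+\log\lambda_k).$$
The sum takes one point from each of a sequence of adjacent intervals of length $h$. It therefore differs from $h^{-1}\int_{\log\epsilon+hk_0}^\infty\Psi$ by at most $\|\Psi'\|_{L^1}$. For all sufficiently small $\epsilon$, this gives $\mathcal T_\epsilon(F)\ge\epsilon^{3s}$. By Lemma 1,
$$\mathcal C_\epsilon(F)\ge\epsilon^{3s}-O(\epsilon^{4s}). \tag{14}$$

### F.2 From circulation to paths

By rotational symmetry in the other angles, $G_\epsilon$ acts on functions of $\theta$ as $b\,\partial_\theta+\frac12a\,\partial_\theta^2$. The coefficients are continuous and periodic, with $a=1+O(\epsilon^s)$ and $b=O(\epsilon^{s-1})$.

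On the torus, ambient and geodesic balls of radius $\epsilon$ differ by a set of relative volume $O(\epsilon^2)$. Tangential displacements satisfy $\sin(\epsilon\xi_1)=\epsilon\xi_1(1+O(\epsilon^2))$. Thus (6) and (14) give
$$\Lambda_\epsilon:=\int_0^{2\pi}\frac{2b}a\,d\theta=\frac{4\pi}\epsilon\,\mathcal C_\epsilon(F)+O(\epsilon)\gtrsim\epsilon^{3s-1}\longrightarrow\infty.$$

On the real line, define
$$V(\theta)=\int_0^\theta\Big(\frac{2b}a-1\Big),\qquad S(\theta)=\int_\theta^\infty e^{-V}.$$
For small $\epsilon$, the function $S$ is finite, positive and decreasing. It satisfies
$$S(\theta-2\pi)=e^{\Lambda_\epsilon-2\pi}S(\theta),\qquad G_\epsilon S=-\tfrac a2|S'|,\qquad |S''|\lesssim\epsilon^{s-1}|S'|.$$

The error term in Lemma 2 is therefore $o(1)|S'|$. Let $\theta_t$ be the lifted first angle of $Y_t$. For large $N$, the process $S(\theta_t)$ is a positive local supermartingale, so
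$$\mathbb P_N\Big(\inf_{t\le T}\theta_t\le\theta_0-2\pi\Big)\le e^{2\pi-\Lambda_\epsilon}\longrightarrow0.$$
Together with $\mathbb P_N(\tau\le T)\to0$, this proves the first assertion.

Under $\mathbb P^0$, the first angle is a regular one-dimensional diffusion, so it falls strictly below $\theta_0-2\pi$ before time $T$ with positive probability. The paths that do so while remaining in a fixed open tube around $\mathcal M$ form an open set. Its $\mathbb P_N$-probability tends to zero, and the portmanteau theorem excludes convergence to $\mathbb P^0$ along any subsequence. ∎
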